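# A Short Proof of the Round Bounds for Strongly Truthful Regret Minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user wants her favorite among $n$ tuples with $d$ attributes. She reveals her linear utility function only by picking the best of $s$ displayed tuples, which must all belong to the database. The main theorem of Xie, Wong and Lall (SIGMOD 2019) states that their algorithm UH-Simplex finds the favorite in $O(n/s)$ rounds in the worst case and $O(\deg_{\max} n^{1/d}/s)$ rounds on average. Here $\deg_{\max}$ is the largest vertex degree of the convex hull. Their proof invokes Borgwardt's probabilistic analysis of the simplex method.

We give an elementary, self-contained proof that both bounds are achievable for *every* database and *every* user. To do so, we change the rule that selects the vertices whose neighbors are displayed. Some change is necessary: for the original rule, the average bound is false on a regular polygon and on random points of a circle. We also prove the bounds for the original rule, with short questions filled up, when the attributes are independent.

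**KEYWORDS:** regret minimization; user interaction; undominated sets

## 1 INTRODUCTION

Suppose that a realtor shows Alice a few houses each weekend, and Alice says which of them she likes best. The realtor would like to identify her favorite house on the market after few weekends, without inventing houses. Xie, Wong and Lall [13] call an algorithm *strongly truthful* if it displays only real tuples.

Their algorithm UH-Simplex walks along the edges of the convex hull of the database, moving whenever Alice prefers a neighbor to the current vertex. The hard part of its analysis is the length of the walk, for which [13] cites Borgwardt [3].

We avoid analyzing a walk. Alice can rank the houses in at most $n^{2d}$ ways. We pick a small set $P$ of vertices such that each vertex beats all of $P$ in only a small fraction of these rankings, and we display $P$ and its neighbors. Either Alice has now seen her favorite, or her best house so far beats all of $P$, which rules out most rankings. A constant number of repetitions rules out all of them.

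**Contributions.**

- We prove all three guarantees of [13, Theorem 5.13] for a variant of UH-Simplex that jumps between vertices. The average bound becomes a worst-case bound, valid for every $s$, with ties allowed and without general position (Theorem 4.5).
- We show that the average bound cannot be proved for the original algorithm without an assumption on the data, because it is false (Proposition 5.1).
- We give a short proof for the original walk under one standard assumption, independent attributes (Proposition 5.2).

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the main result, and Section 5 treats the original walk. Section 6 concludes. All proofs appear in full in Appendix A.

## 2 RELATED WORK

Interactive regret minimization was introduced in [11], using artificial tuples. The strongly truthful version is due to [13]. The average-case argument there names no probability distribution. The result it cites [3] concerns the shadow-vertex pivot rule on polyhedra with random rotation-symmetric constraints. UH-Simplex does not follow that rule, and its input need not come from that model.

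Other average-case bounds are known for pairwise questions. Jamieson and Nowak [8] bound by $O(d\log n)$ the expected number of comparisons needed to learn a uniformly random ranking in a distance model. Wang, Wong and Xie [12] give pairwise algorithms for finding one of the top $k$ tuples. In comparison, our main bound involves no expectation and covers every question size.

Two recent papers are closest in method. Cohen-Addad et al. [6] guess an optimum, test it by comparisons, and use a failed test as a cutting plane. Their number of tests depends on the bit length of the data. Alon, Moran and Moran [1] learn a ranking from counterexamples by shrinking the family of $n^{O(d)}$ linear rankings. Shrinking a finite family of hypotheses is the classical halving method [10], and the count of rankings is also classical (see [8]).

Our set $P$ is an *undominated set* in the sense of voting theory. Lemma 4.3 is a weak form of results of Jiang, Munagala and Wang [9] and Charikar et al. [4]. Its proof combines the repeated elimination of Elkind, Lang and Saffidine [7] with the symmetry argument behind stable lotteries [5, 9]. Lemma 4.2 is the textbook optimality criterion of the simplex method [14], and also appears as Lemma 5.10 of [13]. Proposition 5.2 uses a weak form of the skyline estimate of Bentley et al. [2].

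Thus the three lemmas of Section 4 are known, and our contribution there is their combination. We prove each in the form needed, so no proof below depends on a cited result.

## 3 PROBLEM DEFINITION

### 3.1 Terminologies

The database is a set $D\subset\mathbb R^d$ of $n\ge2$ points. As in [13], $d\ge 2$ is a constant. The user has an unknown nonnegative vector $u\ne0$, and the *utility* of a point $p$ is $u\cdot p$. A *favorite* is a point of $D$ with maximum utility. The *skyline* consists of the points of $D$ for which no other point is at least as large in every coordinate.

Let $V\subseteq D$ be the vertex set of $\mathrm{Conv}(D)$. It always contains a favorite. For $p\in V$, let $N_p$ be the set of vertices joined to $p$ by an edge, and let $\deg_{\max}=\max_{p\in V}|N_p|$.

### 3.2 Interactive Framework

In one *round*, the algorithm displays at most $s$ points, where $s\ge2$. The user picks one of highest utility among them, breaking ties arbitrarily. Since rounds are whole, "$O(B)$ rounds" means $O(\lceil B\rceil)$ rounds.

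Theorem 5.13 of [13] attributes three guarantees to UH-Simplex:

- **(G1)** Every displayed point belongs to $D$.
- **(G2)** A favorite is determined in $O(n/s)$ rounds in the worst case.
- **(G3)** A favorite is determined in $O(\deg_{\max}n^{1/d}/s)$ rounds on average.

## 4 D-DIMENSIONAL ALGORITHM

We describe the three components of the framework of [13] and then combine them. Throughout, $r\ge2$ and $L\ge1$ are integers with $r^L\ge n$.

### 4.1 Information Maintenance

A *ranking* is an ordering of $V$, possibly with ties, induced by a linear function.

**Lemma 4.1.** *There are at most $n^{2d}$ rankings.*

We maintain the best point $c$ seen so far and a set $X$ of rankings, which initially contains all of them. For $q\in V$ and $P\subseteq V$, write

$$X[q\succ P]=\{x\in X : x \text{ ranks } q \text{ strictly above every point of } P\}.$$

After displaying a set $P$ and all its neighbors, we replace $X$ by $X[c\succ P]$.

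### 4.2 Stopping Condition

We stop when $X$ is empty. The next lemma ensures that the user's own ranking stays in $X$ until a favorite has been seen.

**Lemma 4.2.** *If $p\in V$ is not a favorite, then $u\cdot q>u\cdot p$ for some $q\in N_p$.*

### 4.3 Point Selection

We choose $P$ so that $X$ shrinks whatever the user answers. Call a vertex $q$ *heavy* for $P$ if $|X[q\succ P]|\ge |X|/r$.

**Lemma 4.3.** *For every nonempty set $X$ of rankings, there is a set $P\subseteq V$ of at most $Lr^2$ points for which no vertex is heavy.*

*Example 4.4.* Let $r=2$ and $V=\{p_1,p_2,p_3\}$. Let $X$ consist of $p_1\succ p_2\succ p_3$ and its two cyclic shifts. For $P=\{p_1\}$, the vertex $p_3$ is heavy, since two of the three rankings put it above $p_1$. For $P=\{p_1,p_3\}$, no vertex is heavy, since only one ranking puts $p_2$ above both. □

### 4.4 Algorithm Summary and Analysis

**Algorithm 1** Jump-Simplex

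```
1: X ← all rankings;  c ← any vertex;  mark c
2: while X is nonempty do                          /* one phase */
3:     P ← a set given by Lemma 4.3 for X
4:     split the unmarked points among P and its neighbors
       into groups of s − 1 (the last group may be smaller)
5:     for each group G do
6:         display G ∪ {c};  c ← the user's pick;  mark G
7:     X ← X[c ≻ P]
8: return c
```

**Theorem 4.5.** *Let $L=2d$ and $r=\lceil n^{1/(2d)}\rceil$. For every $D$, $u$ and $s\ge 2$, Jump-Simplex displays only points of $D$ and returns a favorite after at most*

$$4d^2+\frac{\min\{\,n,\ 32d^3(\deg_{\max}+1)\,n^{1/d}\,\}}{s-1}$$

*rounds. In particular, it satisfies (G1) and (G2), and it satisfies (G3) in the worst case.*

**Remark.** The exponent $1/d$ plays no special role. With $r=2$ and $L=\lceil\log_2 n\rceil$, the same proof gives $O(\log n+\deg_{\max}\log^2 n/s)$ rounds.

**Comparison.** The proof uses one induction, one convexity fact and one averaging argument. It needs no analysis of random polyhedra, no utility region and no pruning lemmas. The cost is computation between questions, which (G1)–(G3) do not restrict. For fixed $d$, the rankings and edges can be listed in polynomial time by linear programming, and $P$ can be found in expected polynomial time by repeating the sampling in Appendix A. However, storing $X$ is impractical for large databases.

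## 5 THE ORIGINAL ALGORITHM

UH-Simplex keeps a current vertex $p$ and a candidate set $C$, initially the skyline. It displays $p$ with up to $s-1$ points of $N_p\cap C$ and moves $p$ to the user's pick. It then deletes from $C$ the rejected points and further points that the answers rule out.

### 5.1 Lower Bound

**Proposition 5.1.** *Let $D$ consist of $n\ge3$ points on a circle, and let $g$ be the largest angle between consecutive points. Let the angle of $u$ be random with density at most $1$. For any $s$, starting vertex and choice of neighbors, UH-Simplex determines a favorite within $t$ rounds with probability at most $(4t+2)g$.*

The expected number of rounds is therefore $\Omega(1/g)$ as $g\to0$, although $\deg_{\max}=2$. The density condition holds if $u$ has a uniform nonnegative direction, where the density is $2/\pi$. It also holds if $u$ is uniform on the simplex, where the density at angle $\theta$ is $(\cos\theta+\sin\theta)^{-2}$. So (G3) fails in each of the following cases.

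1. **Fixed data.** A regular $n$-gon requires $\Omega(n)$ rounds on average. For $n$ divisible by 4, it meets the normalization of [13] if its center is $(2/3,2/3)$ and one vertex is $(1,2/3)$.
2. **Rotation-symmetric data.** Independent uniform points on a circle require $\Omega(n/\log n)$ rounds on average. Indeed, cut the circle into $\lfloor n/(2\ln n)\rfloor$ equal arcs. Each is empty with probability at most $n^{-2}$, so $g=O((\log n)/n)$ with probability at least $1-1/n$.
3. **Any dimension.** Append coordinates equal to 1 to the polygon in case 1, and take $u$ uniform on the simplex. The angle of $(u[1],u[2])$ has the same distribution as before, so the lower bound is still $\Omega(n)$.

### 5.2 Independent Attributes

The proof of (G2) in [13] counts $s-1$ deleted points per round, which requires full questions. We make this explicit: if $N_p\cap C$ has fewer than $s-1$ points, *fill up* the question with other vertices in $C\setminus\{p\}$, as far as possible. If $C\setminus\{p\}$ contains no vertex, return $p$.

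Filling up does not repair (G3) in general. On the regular polygon with $s=2$ and a starting vertex on the skyline, each answer deletes exactly the part of the skyline on the loser's side. So $C$ remains a run of consecutive vertices containing $p$, and no question is ever filled up. For independent attributes, however, the theorem holds.

**Proposition 5.2.** *Suppose that utilities are distinct. With questions filled up, UH-Simplex satisfies (G1) and (G2). If the points are drawn independently from a distribution with independent continuous coordinates, then for every $u$ its expected number of rounds is at most $1+d^d n^{1/d}/(s-1)$. Hence it satisfies (G3) in this model.*

## 6 CONCLUSION

The round bounds of [13] hold for every database and user once the walk is replaced by jumps to undominated sets, and the proof is elementary. For the original walk, the average bound depends on the data model: it holds for independent attributes and fails on a circle. It would be useful to find the sets $P$ without listing all rankings.

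## A PROOFS

**Proof of Lemma 4.1.** We show by induction on $m$ that $m$ linear forms on a $d$-dimensional space realize at most $(2m+1)^d$ sign patterns in $\{-,0,+\}^m$. This is clear if $m=0$ or $d=0$. We may assume that the last form $\ell$ is nonzero, since otherwise it adds no patterns.

Each pattern of the other forms is realized on a convex set. It extends to $\ell$ in at most three ways, and in more than one way only if that set meets the hyperplane $\ell=0$. The total is therefore at most
$$(2m-1)^d+2(2m-1)^{d-1}\le(2m+1)^d.$$

A ranking is a sign pattern of the forms $x\mapsto x\cdot(p-q)$, one for each pair of vertices. For these forms, $2m+1\le n^2$. □

**Proof of Lemma 4.2.** Since $p$ is a vertex, there is a $w$ with $w\cdot p>w\cdot z$ for all $z\in V\setminus\{p\}$. For each such $z$, put
$$z'=\frac{z-p}{w\cdot(p-z)},\qquad\text{so that } w\cdot z'=-1.$$
These points are distinct because no three vertices are collinear. Let $q'$ be a vertex of their convex hull that maximizes $u\cdot z'$. Since $p$ is not a favorite, $u\cdot q'>0$, that is, $u\cdot q>u\cdot p$.

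Choose $v$ with $v\cdot q'>v\cdot z'$ for all $z'\neq q'$, and put $h=v+(v\cdot q')w$. Then $h\cdot z'=v\cdot z'-v\cdot q'$, which is zero for $z=q$ and negative otherwise. So $h$ is maximized over $V$ exactly at $p$ and $q$, and $pq$ is an edge. □

**Proof of Lemma 4.3.** Start with $P=\emptyset$. Adding points to $P$ never creates a heavy vertex. Suppose that the current set $Q$ of heavy vertices is nonempty.

Draw $q,p_1,\dots,p_{r^2}$ independently and uniformly from $Q$, and let $S=\{p_1,\dots,p_{r^2}\}$. In any fixed ranking, at most one of the $r^2+1$ draws is strictly above all the others. By symmetry,
$$\mathbb E\,|X[q\succ S]|\le \frac{|X|}{r^2+1}<\frac{|X|}{r^2}.$$
Fix an $S$ for which the average over $q\in Q$ is less than $|X|/r^2$. Then fewer than $|Q|/r$ points $q\in Q$ satisfy $|X[q\succ S]|\ge|X|/r$.

Adding $S$ to $P$ therefore leaves fewer than $|Q|/r$ heavy vertices. Since $n/r^L\le1$, none remains after at most $L$ such steps. □

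**Proof of Theorem 4.5.** Only vertices are displayed, and $c$ always has the highest utility among the marked points.

*Termination.* By the choice of $P$, each phase keeps fewer than a $1/r$ fraction of $X$. Initially $|X|\le n^{2d}\le r^{2dL}$ by Lemma 4.1. So $X$ is empty after at most $2dL$ phases.

*Correctness.* Suppose that the returned point is not a favorite. Then no marked point is a favorite. Whenever line 7 is reached, all points of $P$ and all their neighbors are marked. By Lemma 4.2, each $p\in P$ then has a marked neighbor $q$ with $u\cdot c\ge u\cdot q>u\cdot p$. So the user's ranking survives every phase, although $X$ ends empty. This is a contradiction.

*Rounds.* Apart from at most one round per phase, each round marks $s-1$ new points. A phase marks at most $Lr^2(\deg_{\max}+1)$ points, and at most $n$ points are marked overall. The number of rounds is thus at most
$$2dL+\frac{\min\{n,\ 2dL^2r^2(\deg_{\max}+1)\}}{s-1}.$$
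The stated parameters satisfy $r\ge 2$, $r^L\ge n$ and $r^2\le4n^{1/d}$. Substituting them gives the theorem. □

**Proof of Proposition 5.1.** Move the center of the circle to the origin, which changes no comparison. Identify points and utility vectors with their angles, and fix any random choices of the algorithm. We may assume $2tg<\pi$, since otherwise the bound exceeds 1.

Every point displayed in the first $t$ rounds is within $t$ edges of the starting vertex. These vertices lie in a closed arc $I$, independent of $u$, of length at most $2tg$. Two points of $I$ have equal utility only if $u$ or $-u$ points to the midpoint of the subarc between them.

The complement of $I\cup(-I)$ consists of two open arcs. On each of them, the order of the points in $I$ is therefore strict and constant. So on each arc the algorithm receives the same answers in the first $t$ rounds, and returns the same point if it stops. A given point is a favorite only on an arc of length at most $g$.

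Hence the angles for which the algorithm succeeds within $t$ rounds have total length at most $4tg+2g$. The density bound completes the proof. □

**Proof of Proposition 5.2.** Only points of $D$ are displayed. Let $m\le n$ be the size of the skyline. The unique favorite is a skyline vertex and is never deleted from $C$. So it equals $p$ once $C\setminus\{p\}$ contains no vertex.

Every previously displayed point other than $p$ has been deleted from $C$. Each round except the last therefore displays $s-1$ new skyline points. This gives at most $\lceil m/(s-1)\rceil$ rounds and proves (G2).

In the random model, utilities are distinct almost surely. Let $F_i$ be the distribution function of coordinate $i$. For a random point $p$, the numbers $y_i=1-F_i(p[i])$ are independent and uniform on $[0,1]$. Put $z=y_1\cdots y_d$. Given $p$, it lies on the skyline with probability $(1-z)^{n-1}$.

The quantity $nz(1-z)^{n-1}$ is a binomial probability and so is at most 1. It follows that
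$$(1-z)^{n-1}\le\min\{1,(nz)^{-1}\}\le(nz)^{1/d-1}.$$
Taking expectations and summing over the $n$ points,
$$\mathbb E\,m\le n^{1/d}\Big(\int_0^1y^{1/d-1}\,dy\Big)^d=d^d\,n^{1/d}.$$
The expected number of rounds is at most $1+\mathbb E\,m/(s-1)$, which gives the stated bound. □
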